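# A Short Stability Proof for the Programmable CPG with Bounded Output

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pasandi, Sadeghian, Keshmiri and Pucci introduced a central pattern generator (CPG) that converges to a prescribed periodic motion within given position and velocity limits. This paper gives a short proof of their main theorem. The assumptions are theirs, with the feasibility inequality taken strictly, as it must be for the vector field to be defined everywhere. Their Lyapunov function is strict, and their phase feedback is gradient descent on it. One differential inequality therefore gives convergence, the output limits, and global orbital stability in the full state space (shape and phase), for every phase gain $\gamma\ge0$. For a simple regular curve, the integral of the same inequality shows that, near the limit cycle, the phase selects the nearest point of the curve in the Lyapunov distance as $\gamma\to\infty$. Two examples show that this last property can fail for other curves, and that the curve need not be stable in the shape space when the initial phase is arbitrary.

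**Index Terms.** Central pattern generator, programmable oscillator, orbital stability, strict Lyapunov function.

## I. Introduction

Walking robots and rehabilitation devices repeat a motion many times and must be able to change it while they run. A programmable oscillator supplies the reference for such a task. It takes a periodic joint trajectory as data and generates a signal that approaches it from any initial state.

The bounded output programmable oscillator of Pasandi, Sadeghian, Keshmiri and Pucci [1] does this within the position and velocity limits of the robot. Its shape state follows a target point on the desired curve. Its phase state moves the target point through a feedback with gain $\gamma$. The main result [1, Theorem 3] asserts (i) boundedness and global convergence, (ii) asymptotic stability for $\gamma=0$, (iii) a globally stable limit cycle for $\gamma\to\infty$, and (iv) convergence of the output within its limits. Most of the original proof concerns (iii).

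We derive all four assertions from the inequality

$$\dot V\le-2\lambda V-\gamma\,(\partial V/\partial\varphi)^2 ,$$

where $V$ is the Lyapunov function of [1] and $\varphi$ is the phase. It holds on each sublevel set of $V$, with $\lambda>0$ independent of $\gamma$. We use the assumptions of [1], with the two corrections of Remarks 1 and 2: a strict feasibility inequality, and a factor restored in one formula.

The simplification has two parts. First, the term $-2\lambda V$ alone proves (i)–(iv). Orbital stability in the state space thus holds for every $\gamma$ and needs no limiting argument. Second, the original proof seeks to show that for large $\gamma$ the target becomes the nearest point of the curve. Near the limit cycle, and for simple regular curves, we obtain this by integrating the last term. Some condition on the curve is necessary for it.

Section II discusses earlier work, and Sections III and IV fix the terminology. Section V states the main theorem, and Section VI treats large gains. Section VII gives the two examples, and Section VIII concludes. The theorems are proved in the appendices.

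## II. Related Work

The oscillator of [1] extends the planar constructions of [2] and [3]. The only earlier proof of its stability theorem known to us is [1, Appendix C]. The function $V$ and the identity (9) for its derivative come from that proof; the identity is derived again below. Table I compares the remaining steps.

**Table I. Comparison of the two proofs**

| Property | Proof in [1] | Present proof |
|---|---|---|
| Convergence | LaSalle's invariance principle | $\dot V\le-2\lambda V$ |
| Orbital stability | Nearest point property, then Zubov's theorem on invariant sets | The same inequality |
| Nearest point property | Explicit dynamics of $\partial V/\partial\varphi$, termwise bounds, and a second Lyapunov function | Local convexity and $\gamma\int(\partial V/\partial\varphi)^2dt\le V(0)$ |

The underlying ideas are known in path following. Hauser and Hindman [4] turn a tracking law into a path following law by projecting onto the path in the metric of a Lyapunov function. Skjetne, Teel and Kokotović [5] replace the projection by a gradient update of the path parameter, which can only help the Lyapunov function decrease. They obtain global convergence without a separation of time scales, and near forward invariance of the path with one. We read the phase equation of [1] as such an update. Item 3 of Theorem 2 is a version of their near invariance, proved here without singular perturbation theory. Inequality (11) is Polyak's gradient inequality [6]. The proofs below do not invoke any of these results.

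## III. Notations and Definitions

- $\|\cdot\|$ is the Euclidean norm, and $\breve q=\operatorname{diag}(q)$.
- $\tanh$, absolute values and inequalities act on vectors componentwise.
- A dot denotes a time derivative. A prime, or a subscript $\varphi$, denotes a derivative in the phase with the other arguments fixed.
- $f:\mathbb R\to\mathbb R^n$ is the desired trajectory, $T$ is its least period, and $q_d=(f,f')$. A constant $f$ is allowed, with any $T>0$.
- Given $y_{avg}\in\mathbb R^n$ and positive vectors $\delta_y,\delta_{\dot y}$, the feasible region is $\mathcal Q=\{(y,\dot y):|y-y_{avg}|<\delta_y,\ |\dot y|<\delta_{\dot y}\}$.

## IV. Background

We use the stability notions of [1, Section IV-A]. A trajectory is **globally asymptotically stable (AS)** if solutions that start close to it remain close to it, and the difference between it and any solution tends to zero. A periodic trajectory with orbit $\Gamma$ in the state space is

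- **orbitally stable** if for each $\epsilon>0$ there is $\delta>0$ such that solutions starting within $\delta$ of $\Gamma$ remain within $\epsilon$ of $\Gamma$;
- a **globally stable limit cycle** if, in addition, the distance from every solution to $\Gamma$ tends to zero.

The oscillator below has the state $(x,\varphi)$, with shape state $x=(s_1,s_2)\in\mathbb R^{2n}$. Its equations are $T$-periodic in $\varphi$, so its state space is $\mathbb R^{2n}\times(\mathbb R/T\mathbb Z)$.

## V. Bounded Output Programmable Oscillator

The output and its rate are given by

$$(y,\dot y)=H(x)=\big(y_{avg}+\breve\delta_y\tanh s_1,\ \breve\delta_{\dot y}\tanh s_2\big). \tag{1}$$

The map $H$ is a Lipschitz diffeomorphism of $\mathbb R^{2n}$ onto $\mathcal Q$. The desired trajectory is required to satisfy

$$\delta_{y,i}^2\,|f_i'(\varphi)|<\delta_{\dot y,i}\big(\delta_{y,i}^2-(f_i(\varphi)-y_{avg,i})^2\big)\qquad\text{for all } i,\varphi. \tag{2}$$

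Then $q_d$ takes values in $\mathcal Q$, and the target point is $x^*(\varphi)=(g_p(\varphi),g_v(\varphi))=H^{-1}(q_d(\varphi))$.

Put $A(s)=\operatorname{diag}(\delta_{\dot y,i}\cosh^2 s_i/\delta_{y,i})$, which is $J_s^{-1}\breve\delta_{\dot y}$ in the notation of [1]. Differentiating $f=y_{avg}+\breve\delta_y\tanh g_p$ gives $g_p'=A(g_p)\tanh g_v$. The function $\psi(s_1,\varphi)$ of [1] is defined by

$$A(s_1)\tanh\psi=g_p'(\varphi). \tag{3}$$

For gain matrices $B,K,D$, let

$$e_1=s_1-g_p,\qquad e_2=s_2-\psi,\qquad z=Be_1+Ke_2,\qquad a=A(s_1)(\tanh s_2-\tanh\psi),$$

$$V(x,\varphi)=\tfrac12e_1^\top De_1+e_1^\top Be_2+\tfrac12e_2^\top Ke_2. \tag{4}$$

With $\psi_t=(\partial\psi/\partial s_1)\dot s_1$, the oscillator [1, (8)] reads

$$\begin{aligned}
\dot s_1&=A(s_1)\tanh s_2,\\
\dot s_2&=\psi_\varphi+\psi_t-z-B^{-1}Da,\\
\dot\varphi&=1+\gamma\big((De_1+Be_2)^\top g_p'+z^\top\psi_\varphi\big).
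\end{aligned} \tag{5}$$

By the first equation, the second component of (1) is indeed the time derivative of the first.

***Remark 1.*** Condition [1, (16)] is written with a weak inequality and an absolute value on the right. The absolute value is redundant, since $g_p$ is defined only when $|f-y_{avg}|<\delta_y$. If equality holds for some $i$ and $\varphi$, then (3) requires $|\tanh\psi_i|=1$ at $s_{1,i}=0$, and (5) is undefined there. A statement about all initial conditions therefore presupposes (2).

***Remark 2.*** As in [1], $\psi_t$ is the time derivative of $\psi$ at fixed phase. Its expanded form in [1, (13)] omits the componentwise factor $J_{g_p}^{-1}\tanh g_v$. We use the derivative itself, as does the Lyapunov computation in [1].

***Theorem 1*** ([1, Theorem 3]). Suppose that

- A1.1) $f$ is periodic, is of class $\mathcal C^3$, and satisfies (2);
- A1.2) $B$, $K$, $D$ and $KB^{-1}D-B$ are constant, diagonal and positive definite;
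- A1.3) $\gamma\ge0$ is constant.

Then all solutions of (5) exist for $t\ge0$, and

1. for every initial state, $x(t)$ is bounded and $x(t)-x^*(\varphi(t))\to0$;
2. if $\gamma=0$, then $\varphi(t)=t+\varphi(0)$, and $x^*(t+\varphi(0))$ is a globally AS solution of the shape equations;
3. $(x^*(t),t)$ is a globally stable limit cycle for every $\gamma$, and its stability and attraction are uniform in $\gamma$, in particular as $\gamma\to\infty$;
4. $(y(t),\dot y(t))$ remains in $\mathcal Q$ and converges to the curve of $q_d$.

More precisely, there is $\kappa$, and for each $R>0$ there is $\lambda>0$, both independent of $\gamma$, such that $V(x(0),\varphi(0))\le R$ implies

$$\|x(t)-x^*(\varphi(t))\|\le\kappa e^{-\lambda t}\,\|x(0)-x^*(\varphi(0))\|,\qquad t\ge0. \tag{6}$$

Appendix A contains the proof. The theorem allows the desired curve to cross itself or to pause. The exponential estimate (6), and item 3 for finite $\gamma$, go beyond the statement in [1].

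## VI. Large Phase Gain

A large gain is not needed for orbital stability. Its effect is on the choice of the target point. Let $\mathcal P=x^*(\mathbb R)$ be the desired curve in the shape space, and put

$$d(x)=\min_\tau V(x,\tau). \tag{7}$$

By (8) below, $d(x)$ lies between two positive multiples of $\operatorname{dist}(x,\mathcal P)^2$. The target is a nearest point of $\mathcal P$ when $V(x,\varphi)=d(x)$. This is the distance used in the computations of [1, Appendix C]; the definition displayed there has $g_v$ in place of $\psi$, but the derivatives taken are those of $V$.

***Theorem 2.*** Assume A1.1 and A1.2, and let $\gamma>0$. Write $V(t)=V(x(t),\varphi(t))$.

1. Every solution satisfies $\int_0^\infty V_\varphi^2\,dt\le V(0)/\gamma$.

Suppose also that

- A2.1) the curve is simple and regular: $q_d$ is injective on $\mathbb R/T\mathbb Z$, and $q_d'$ never vanishes.

Then there are $\rho,c>0$, independent of $\gamma$, such that every solution with $V(0)\le\rho$ satisfies

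2. $0\le V(t)-d(x(t))\le c\gamma^{-1/2}$ for $t\ge\gamma^{-1/2}$;
3. $d(x(t))\le d(x(0))+c\gamma^{-1/2}$ for $t\ge0$.

Appendix B contains the proof. Item 2 is the nearest point property, with a rate. Item 3 says that, in the limit $\gamma\to\infty$, a small error in the initial phase does not push the shape state away from the curve. By Theorem 1, every solution enters $\{V\le\rho\}$ within a time that is bounded independently of $\gamma$. Both items apply from that time on.

***Remark 3.*** If $\varphi(0)$ minimizes $V(x(0),\cdot)$, then (10) below gives $d(x(t))\le V(t)\le e^{-2\lambda t}d(x(0))$. With this initialization, $\mathcal P$ is stable and globally attracting in the shape space for every $\gamma\ge0$, without A2.1.

## VII. Examples

The examples show why stability is stated in the full state space and why Theorem 2 has a condition on the curve. The proofs do not use them.

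### A. Arbitrary Initial Phase

By Theorem 1, $\mathcal P$ attracts the shape state for every initial phase. One might read [1, Theorem 3] as also asserting that $\mathcal P$ becomes stable as $\gamma\to\infty$, whatever the initial phase. This is false even for a sinusoid.

Take $n=1$, $y_{avg}=0$, $\delta_y=\delta_{\dot y}=1$, fixed gains satisfying A1.2, and $f(t)=\frac12\sin\omega t$ with $0<\omega\le1$. Start at $x(0)=x^*(0)\in\mathcal P$ with $\varphi(0)=\pi/\omega$. The initial error is $2\tanh^{-1}(\omega/2)\le2\omega$. In Appendix A one can take $\bar h=2/3$ for all these $\omega$. Hence (6) gives

$$|y-f(\varphi)|\le2\kappa\omega e^{-\lambda t},\qquad|\dot y-f'(\varphi)|\le2\kappa\omega e^{-\lambda t},$$

with $\kappa,\lambda$ independent of $\omega$ and $\gamma$.

Choose $t_1>0$ with $2\kappa e^{-\lambda t_1}\le\frac14$. Since $y(0)=0$ and $|\dot y|\le(\frac12+2\kappa)\omega$, we can fix $\omega$ so small that $|y|\le\frac14$ and $|f(\varphi)|\le\frac14$ on $[0,t_1]$ for all $\gamma$. Then $\cos\omega\varphi$, which starts at $-1$, remains at most $-\sqrt3/2$ on this interval. It follows that

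$$\dot y(t_1)\le(1-\sqrt3)\,\omega/4<0<\dot y(0).$$

For every $\gamma$, the output thus meets the segment $\{|y|\le\frac14,\ \dot y=0\}$. The preimage of this segment under $H$ is at a positive distance from $\mathcal P$, and that distance does not depend on $\gamma$.

### B. A Trajectory with a Pause

Let $f$ be a nonconstant trajectory that satisfies A1.1 and is constant on $[0,1]$. Take $\varphi(0)=0$, and choose $x(0)\in\mathcal P\setminus\{x^*(0)\}$ as close to $x^*(0)$ as desired. Since $V_\varphi=0$ for $\varphi\in[0,1]$, the solution does not depend on $\gamma$ for $0\le t\le1$. The difference $V(t)-d(x(t))$ is positive at $t=0$, and hence for small $t>0$. So item 2 of Theorem 2 fails for every $\rho$.

## VIII. Conclusion

The stability theorem for the bounded output programmable oscillator follows from one differential inequality for its original Lyapunov function. That inequality gives a globally stable limit cycle in the state space for every phase gain. For simple regular curves, its integral also gives the nearest point property near the cycle. The unconstrained oscillator of [1, Section V] and the saturated variant of [1, Section VII] are different systems and have not been considered.

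## Appendix A. Proof of Theorem 1

### A. $V$ is comparable to the squared tracking error

In components, (3) is

$$\tanh\psi_i=\frac{h_i(\varphi)}{\cosh^2s_{1,i}},\qquad h_i=\frac{\delta_{y,i}^2\,f_i'}{\delta_{\dot y,i}\big(\delta_{y,i}^2-(f_i-y_{avg,i})^2\big)}.$$

By (2) and periodicity, $|h_i|\le\bar h$ for some $\bar h<1$. Thus $\psi$ is of class $\mathcal C^2$, satisfies $|\psi_i|\le\tanh^{-1}\bar h$, and is Lipschitz in $s_1$ with constant $\ell=2/(1-\bar h^2)$. In particular, $V$ is $\mathcal C^2$ and the vector field (5) is $\mathcal C^1$.

Since $\psi(g_p,\varphi)=g_v$, the vectors $(e_1,e_2)$ and $x-x^*(\varphi)=(e_1,s_2-g_v)$ differ by at most $\ell\|e_1\|$. The norm of each is therefore at most $1+\ell$ times that of the other. The quadratic form (4) is positive definite, because A1.2 gives $D_{ii}K_{ii}>B_{ii}^2$. Hence there are $c_1,c_2>0$ with

$$c_1\|x-x^*(\varphi)\|^2\le V(x,\varphi)\le c_2\|x-x^*(\varphi)\|^2. \tag{8}$$

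### B. $V$ decays exponentially

The phase equation is $\dot\varphi=1-\gamma V_\varphi$, and the shape equations do not contain $\gamma$. So $\dot V$ equals its value for $\gamma=0$, minus $\gamma V_\varphi^2$. For $\gamma=0$, equations (3) and (5) give $\dot e_1=a$ and $\dot e_2=-z-B^{-1}Da$. Therefore, for every $\gamma$,

$$\begin{aligned}
\dot V&=(De_1+Be_2)^\top a-z^\top(z+B^{-1}Da)-\gamma V_\varphi^2\\
&=-\|z\|^2-e_2^\top(KB^{-1}D-B)\,a-\gamma V_\varphi^2.
\end{aligned} \tag{9}$$

By the mean value theorem, $a_i=A_{ii}\,e_{2,i}/\cosh^2\xi_i$ with $|\xi_i|\le|\psi_i|+|e_{2,i}|$. On $\{V\le R\}$ the numbers $\xi_i$ are bounded, and $A_{ii}\ge\delta_{\dot y,i}/\delta_{y,i}$. Thus $e_2^\top(KB^{-1}D-B)a\ge m\|e_2\|^2$ there, for some $m>0$.

Since $B$ is invertible, the quadratic form $\|Be_1+Ke_2\|^2+m\|e_2\|^2$ is positive definite. It is therefore at least $2\lambda V$ for some $\lambda>0$, and

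$$\dot V\le-2\lambda V-\gamma V_\varphi^2\qquad\text{on }\{V\le R\}. \tag{10}$$

As $R$ is arbitrary, $V$ never increases. Its sublevel sets are compact in the state space by (8), so solutions exist for all $t\ge0$. Now (8) and (10) give (6) with $\kappa=\sqrt{c_2/c_1}$. The constants depend only on $B,K,D,\delta_y,\delta_{\dot y},\bar h$ and, in the case of $\lambda$, on $R$.

### C. Items 1–4 follow from (6)

*Items 1 and 2.* These are immediate, since $x^*$ is bounded and $\gamma=0$ gives $\dot\varphi=1$.

*Item 3.* The set $\Gamma=\{(x^*(\theta),\theta)\}$ is forward invariant by (6), and $\dot\varphi=1$ on it. Hence it is the orbit of the periodic solution $(x^*(t),t)$. With $M=\max\|x^{*\prime}\|$, the triangle inequality gives

$$\operatorname{dist}((x,\varphi),\Gamma)\le\|x-x^*(\varphi)\|\le(1+M)\operatorname{dist}((x,\varphi),\Gamma).$$

By (6), the distance to $\Gamma$ at time $t$ is at most $(1+M)\kappa e^{-\lambda t}$ times its initial value. This proves orbital stability and global attraction, uniformly in $\gamma$.

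*Item 4.* The map $H$ is Lipschitz, takes values in $\mathcal Q$, and sends $x^*(\varphi)$ to $q_d(\varphi)$. So item 4 follows from item 1. ∎

## Appendix B. Proof of Theorem 2

Integrating (10) gives item 1. For the other items, put $G(x,\varphi)=V(x,\varphi)-d(x)\ge0$.

### A. $V_\varphi$ controls $G$ near the limit cycle

Set $x=x^*(\theta)$ in (8) and let $\varphi\to\theta$. This gives $V_{\varphi\varphi}(x^*(\theta),\theta)\ge2c_1\|x^{*\prime}(\theta)\|^2$, which is positive by A2.1. By compactness, there are $r,\mu>0$ such that $V_{\varphi\varphi}(x,\sigma)\ge\mu$ whenever $\|x-x^*(\varphi)\|\le r$ and $|\sigma-\varphi|\le r$.

Let $V(x,\varphi)\le\rho$, and let $\tau$ minimize $V(x,\cdot)$. By (8), both $x^*(\varphi)$ and $x^*(\tau)$ lie within $\sqrt{\rho/c_1}$ of $x$. By A2.1, the map $x^*:\mathbb R/T\mathbb Z\to\mathcal P$ has a uniformly continuous inverse. For a sufficiently small $\rho\le c_1r^2$, we may therefore take $|\tau-\varphi|\le r$. Taylor's formula then yields

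$$G=V(x,\varphi)-V(x,\tau)\le-V_\varphi\cdot(\tau-\varphi)-\frac\mu2(\tau-\varphi)^2\le\frac{V_\varphi^2}{2\mu}\qquad\text{on }\{V\le\rho\}. \tag{11}$$

### B. Items 2 and 3 follow from item 1

A solution with $V(0)\le\rho$ remains in $\{V\le\rho\}$. On this set, $x$ lies in a fixed ball and $\dot x$ is bounded independently of $\gamma$. The functions $V(\cdot,\tau)$ have a common Lipschitz constant on that ball, and so does their minimum $d$. Hence $t\mapsto d(x(t))$ has a Lipschitz constant $L$ independent of $\gamma$ and of the solution.

Let $\varepsilon=\gamma^{-1/2}$ and $c=L+\rho/(2\mu)$. By item 1 and (11), $\int_0^\infty G\,dt\le\rho\varepsilon^2/(2\mu)$. Every time interval of length $\varepsilon$ thus contains an instant $u$ at which $G\le\rho\varepsilon/(2\mu)$. Since $V$ never increases,

$$d(x(t))\le V(t)\le V(u)\le d(x(u))+\frac{\rho\varepsilon}{2\mu}\qquad\text{for all }t\ge u. \tag{12}$$

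Let $t\ge\varepsilon$. Choosing $u\in[t-\varepsilon,t]$ in (12) gives item 2, because $d(x(u))\le d(x(t))+L\varepsilon$. Choosing $u\in[0,\varepsilon]$ gives item 3, because $d(x(u))\le d(x(0))+L\varepsilon$. For $t<\varepsilon$, item 3 follows from the Lipschitz bound alone. ∎
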